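# Wavelet Estimation at Many Critical Error Levels at Once in Models with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—The expected number of wavelet coefficients of a Lipschitz signal that are estimated with an error above ε is studied for a sample of size $n$. The noise is independent and has a known symmetric unimodal density. It is asked whether one estimate can have the minimax order simultaneously in ε and in the Lipschitz exponent. Up to an additive term $O(\ln^2 n)$, this is always possible. Without that term, for noise tails of order $y^\alpha e^{-\theta y^\beta}$, it is possible on all ranges $\varepsilon\le n^\xi$, $\xi<1/2$, if and only if $\theta>0$ and $\beta=1$. For $\theta>0$ and $\varepsilon=O((\ln n)^{1/\beta})$, the exact power of $n$ that must be lost is found.

A wavelet estimate can be judged by the average probability that the error in a coefficient exceeds a critical level ε. Kudryavtsev and Shestakov [1], developing a criterion from [2], studied the order of this loss for hard and soft thresholding of Lipschitz signals under general symmetric noise. They keep ε fixed, but it drops out of the leading terms of their thresholds. This suggests asking whether one estimate can be optimal at all critical levels together. Such an estimate would control the whole distribution of the errors.

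We answer this question for known unimodal noise and unknown smoothness. Theorem 1 gives an estimate that is optimal within an absolute factor whenever the minimax number of errors is at least $\ln^2 n$. For rarer errors, the answer depends on how far the noise tail is from being memoryless. Exponential tails allow optimality almost up to the size of the largest coefficient (Theorem 2). For tails with $-\ln \mathsf P(W>y)\sim\theta y^\beta$, Theorem 3 gives matching upper and lower exponents for the price of uniformity. For example, under Gaussian noise with variance $\sigma^2$, with Lipschitz exponents in $(0,\gamma_1)$ and $\gamma_1>1/4$, uniform optimality breaks down at $\varepsilon\sim2\sigma\sqrt{\ln n/(2\gamma_1+1)}$.

Integrated error probabilities were considered for thresholding in [3], and minimax estimation of one bounded parameter at a fixed ε in [4]. Non-Gaussian thresholding under quadratic loss is treated in [5]. The closest work is that of Schmidt-Hieber [6], who attains the adaptive rates in all $L^p$ norms at once under Gaussian noise. The idea of truncating each scale at a data-driven height is taken from there. We choose the height differently, by comparing exceedance counts with those of the noise, in the spirit of [7]. Our lower bound is a two-hypothesis argument of the type introduced by Lepskii [8]. Conflicts between global and local risks were studied in [9], and polynomial bounds with unmatched exponents for adaptive posterior probabilities of large errors were obtained in [10]. To our knowledge, uniformity in ε and its dependence on the noise tail have not been studied.

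## 1. THE MODEL AND THE PRICE OF UNIFORMITY

Let $n=2^J$, and let the observations be
$$Y_{j,k}=\mu_{j,k}+W_{j,k},\qquad 0\le j<J,\quad 0\le k<2^j .$$
The $W_{j,k}$ are independent copies of a variable $W$ with a known even density $h$ that is positive and nonincreasing on $[0,\infty)$. Put $H(y)=\mathsf P(W>y)$ and $G(y)=\mathsf P(|W|>y)$. Thus $G=2H$ on $[0,\infty)$ and $G=1$ on $(-\infty,0]$.

We identify the Lipschitz class with exponent $\gamma>0$ and constant $C>0$ with the set of arrays satisfying the coefficient bound used in [1]:
$$|\mu_{j,k}|\le\tau_j=C\,2^{J/2-j(\gamma+1/2)} .$$
For an estimate $\hat\mu$, let
$$L(\hat\mu;\gamma,C,\varepsilon)=\sup_\mu\sum_{j,k}\mathsf P(|\hat\mu_{j,k}-\mu_{j,k}|>\varepsilon),$$
where the supremum is over this class. This is $n$ times the loss in [1]. Let $L^*(\gamma,C,\varepsilon)$ be the infimum of $L$ over all estimates, which may depend on $\gamma$, $C$, and ε.

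Put $a=a(\gamma)=1/(2\gamma+1)$ and $M(\varepsilon)=\sum_{j:\,\tau_j>\varepsilon}2^j$. Since $\tau_{j+2}<\tau_j/2$,
$$M(\varepsilon/2)\le4M(\varepsilon)+3. \tag{1}$$
For fixed $\gamma,C$ and large $J$, we also have
$$M(\varepsilon)\asymp(n/\varepsilon^2)^a\quad\text{uniformly in }1\le\varepsilon<C\sqrt n. \tag{2}$$

The minimax loss satisfies
$$H(\varepsilon)M(\varepsilon)\le L^*(\gamma,C,\varepsilon)\le2H(\varepsilon)M(\varepsilon). \tag{3}$$
For the upper bound, use $Y_{j,k}$ when $\tau_j>\varepsilon$ and zero otherwise. For the lower bound, give the coefficients with $\tau_j>\varepsilon$ independent equiprobable values $\pm\varepsilon'$, with $\varepsilon'$ slightly greater than ε. No number is within ε of both values. Hence each of these coefficients has error probability at least
$$\tfrac12\int\min\{h(y-\varepsilon'),h(y+\varepsilon')\}\,dy=H(\varepsilon').$$
Letting $\varepsilon'\downarrow\varepsilon$ gives (3).

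At a fixed ε, even the zero estimate has the optimal order, because its loss is $M(\varepsilon)$. The noise tail matters once ε may grow. For $E<C\sqrt n$, we therefore define the price of uniformity by
$$Q_J(\hat\mu;\gamma,C,E)=\sup_{0<\varepsilon\le E}\frac{L(\hat\mu;\gamma,C,\varepsilon)}{L^*(\gamma,C,\varepsilon)} .$$

## 2. TRUNCATION AT AN EMPIRICAL HEIGHT

Let $t_{j,k}$ be the least $t\ge0$ such that
$$\#\{i\ne k:\ |Y_{j,i}|>t+u\}\le6\cdot2^jG(u)+J\quad\text{for all }u\ge0. \tag{4}$$
The least value exists because the left-hand side is right-continuous and nonincreasing in $t$. Note that $t_{j,k}$ is independent of $W_{j,k}$.

Take odd Borel functions $\rho_j$ with $0\le\rho_j(y)\le y$ for $y\ge0$, and set
$$\hat\mu_{j,k}=\operatorname{sgn}(Y_{j,k})\min\bigl\{|Y_{j,k}|,\ \max\{t_{j,k},\rho_j(|Y_{j,k}|)\}\bigr\}. \tag{5}$$
The height $t_{j,k}$ protects groups of large coefficients, and $\rho_j$ protects isolated ones. Define
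$$p_j^-=\sup_{z\in\mathbf R}\mathsf P\bigl(\rho_j(|z+W|)<|z|-\varepsilon\bigr),\qquad p_j^+=\sup_{|z|\le\tau_j}\mathsf P\bigl(|\rho_j(z+W)-z|>\varepsilon\bigr).$$
Fix a scale, put $N=2^j$, and omit the subscript $j$ for the moment.

First, the height is rarely too large:
$$\mathsf P(t_k>\tau)\le1/n. \tag{6}$$
Indeed, suppose that (4) fails for $t=\tau$. Then, for some $u$, the number $r$ of indices with $|W_i|>u$ exceeds $6NG(u)+J$. Thus $r>J$, and $r$ of the independent uniform variables $G(|W_i|)$ are less than $r/(6N)$. For a given $r$, this has probability at most
$$\binom Nr\Bigl(\frac r{6N}\Bigr)^r\le(e/6)^r\le2^{-r}.$$
Summation over $r>J$ proves (6).

Second, the height is rarely too small. Let $m=\lceil24NG(\varepsilon)+8J\rceil$, and suppose that $|\mu_i|\ge|\mu_k|$ for at least $m$ indices $i\ne k$. Then
$$\mathsf P(t_k<|\mu_k|-\varepsilon)\le1/n. \tag{7}$$
On this event, (4) with $u=\varepsilon$ shows that at most $m/4$ of these indices satisfy $|Y_i|>|\mu_k|$. By symmetry, each of them does so with probability at least $1/2$, independently of the others. Hoeffding's inequality bounds the probability in (7) by $e^{-m/8}\le1/n$.

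Next, we describe how an error can arise. Suppose that $\mu_k\ge0$ and $|W_k|\le\varepsilon$. Since $\hat\mu_k$ lies between $0$ and $Y_k$, it does not exceed $\mu_k+\varepsilon$. An error therefore means that $\hat\mu_k<\mu_k-\varepsilon\le Y_k$. This forces $Y_k>0$ and $\hat\mu_k=\max\{t_k,\rho(Y_k)\}$. The case $\mu_k<0$ is symmetric. Consequently, the event $|\hat\mu_k-\mu_k|>\varepsilon$ is contained in
$$\{|W_k|>\varepsilon\}\cup\bigl(\{t_k<|\mu_k|-\varepsilon\}\cap\{\rho(|Y_k|)<|\mu_k|-\varepsilon\}\bigr). \tag{8}$$
The two events in the intersection are independent, and both are empty if $\tau\le\varepsilon$.

Take $0<\eta\le1/2$ and divide the scales into three classes.

*Scales with $\tau>\varepsilon$.* Inequality (7) applies to all coefficients except the $m$ largest in modulus. By (8), the expected number of errors is at most
$$NG(\varepsilon)+(m+1)p^-\le25NG(\varepsilon)+10Jp^- .$$

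*Scales with $\eta\varepsilon<\tau\le\varepsilon$.* By (8), this number is at most $NG(\varepsilon)$.

*Scales with $\tau\le\eta\varepsilon$.* If $t_k\le\tau$, an error implies $|\hat\mu_k|>\varepsilon-\tau\ge t_k$, so that $\hat\mu_k=\rho(Y_k)$. If $t_k>\tau$, an error requires the independent event $|W_k|>\varepsilon$. By (6), the expected number of errors is at most $N(p^++G(\varepsilon)/n)$.

Adding these bounds, we obtain
$$L(\hat\mu;\gamma,C,\varepsilon)\le G(\varepsilon)\bigl(25M(\eta\varepsilon)+1\bigr)+10J\sum_{j:\,\tau_j>\varepsilon}p_j^-+\sum_{j:\,\tau_j\le\eta\varepsilon}2^jp_j^+. \tag{9}$$
Now take $\rho_j=0$ and $\eta=1/2$. The last sum vanishes and $p_j^-\le1$, so (1) and (3) give the following result.

**Theorem 1.** *For every noise distribution from Section 1, the estimate* (5) *with $\rho_j=0$ satisfies*
$$L(\hat\mu;\gamma,C,\varepsilon)\le200\,L^*(\gamma,C,\varepsilon)+86J^2$$
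*for all $J\ge1$ and all $\gamma,C,\varepsilon>0$. The estimate does not depend on $\gamma$, $C$, or ε.*

## 3. EXPONENTIAL TAILS

Suppose that $H(y)\asymp y^\alpha e^{-\theta y}$ as $y\to\infty$, with $\theta>0$. In this section, $A$ denotes constants depending only on the noise. Since $G(y)\asymp(1+y)^\alpha e^{-\theta y}$ on $[0,\infty)$,
$$A^{-1}(1+\lambda)^{-|\alpha|}e^{-\theta\lambda}\le\frac{G(y+\lambda)}{G(y)}\le A(1+\lambda)^{|\alpha|}e^{-\theta\lambda},\qquad y,\lambda\ge0. \tag{10}$$
In (5), use the soft thresholding functions
$$\rho_j(y)=(y-\lambda_j)_+\quad(y\ge0),\qquad\lambda_j=\theta^{-1}\ln\max\{1,\,2^jJ^{-|\alpha|-1}\}. \tag{11}$$
Here $1+\lambda_j\le AJ$. Applying (10) with $\lambda=\min\{\lambda_j,\varepsilon\}$ and $y=\varepsilon-\lambda$, we get
$$p_j^-\le G(\varepsilon-\lambda_j)\le A\bigl(J^{|\alpha|}+2^j/J\bigr)G(\varepsilon).$$

If $|z|\le\varepsilon$, soft thresholding of $z+W$ makes an error only when $|W|>\varepsilon+\lambda_j$. Hence, for $\tau_j\le\varepsilon/2$,
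$$2^jp_j^+\le2^jG(\varepsilon+\lambda_j)\le AJ^{2|\alpha|+1}G(\varepsilon).$$
Substituting these bounds into (9) with $\eta=1/2$ and using (1)–(3) proves the next theorem.

**Theorem 2.** *If $H(y)\asymp y^\alpha e^{-\theta y}$ with $\theta>0$, then the estimate* (5), (11) *satisfies*
$$L(\hat\mu;\gamma,C,\varepsilon)\le A\,H(\varepsilon)\bigl(M(\varepsilon)+J^{2|\alpha|+2}\bigr)$$
*for all $J\ge1$ and all $\gamma,C,\varepsilon>0$. In particular, for every $\gamma,C>0$,*
$$Q_J\bigl(\hat\mu;\gamma,C,\sqrt n\,J^{-(2\gamma+1)(|\alpha|+1)}\bigr)=O(1).$$

This range is maximal up to a logarithmic factor, since $L^*=0$ for $\varepsilon\ge C\sqrt n$.

## 4. THE EXACT EXPONENT OF THE PRICE

Suppose now that $-\ln H(y)\sim\theta y^\beta$ with $\theta,\beta>0$, and put $\ell=(\theta^{-1}\ln n)^{1/\beta}$. Uniformly for $z$ in bounded sets,
$$G(z\ell)=n^{-(z_+)^\beta+o(1)}. \tag{12}$$
Let the unknown exponent $\gamma$ lie in $(\gamma_0,\gamma_1)$, where $0\le\gamma_0<\gamma_1<\infty$, and put $a_i=1/(2\gamma_i+1)$. For $x>0$, define
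$$\kappa(x)=\max\ \min\bigl\{\,c-a_1+s^\beta-v^\beta,\ \ w^\beta-u^\beta-c\,\bigr\}. \tag{13}$$
The maximum is over $c\in[a_1,a_0]$, $s,w\in[0,x]$, and $u,v\ge0$ with $u+v=s+w$.

*Upper bound.* Take $\nu\ge0$ with $\nu>\kappa(x)$. Put
$$d_j=(j/J-a_1-\nu)_+,\qquad v_j(s)=(s^\beta+d_j)^{1/\beta},$$
and define
$$\rho_j(y\ell)=\begin{cases}\ell\,(y^\beta-d_j)_+^{1/\beta},&0\le y\le v_j(x),\\ \ell y,&y>v_j(x).\end{cases} \tag{14}$$
This function is nondecreasing, and $\rho_j(\ell v_j(s))=\ell s$ for $0\le s\le x$. It reduces the modulus of its argument by at most $B_j\ell$, where $B_j=\max_{0\le s\le x}(v_j(s)-s)$.

Fix $\gamma\in(\gamma_0,\gamma_1)$ and $C$, so that $a_1<a<a_0$. Let $\varepsilon=w\ell$ with $0<w\le x$. All bounds below are uniform in $w$. By (2), $M(\varepsilon)\ge n^{a-o(1)}$. We show that each term of (9) is $O(n^\nu G(\varepsilon)M(\varepsilon))$. For the first term, this follows from (1) for any fixed $\eta$.

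Consider the second term. If $\varepsilon\le1$, it is at most $10J^2=o(G(1)M(1))$, which suffices. Let $\varepsilon>1$. For large $J$, every scale with $\tau_j>\varepsilon$ has $j/J\le a_0$. If $d_j=0$, then $p_j^-\le G(\varepsilon)$.

If $d_j>0$, choose $s\in[0,x]$ with $v_j(s)-s=B_j$, and put
$$c=j/J,\qquad u=(w-B_j)_+,\qquad v=s+w-u .$$
This point is admissible in (13), and $v\le v_j(s)$. Therefore the first entry in (13) is at least $j/J-a_1-d_j=\nu>\kappa(x)$. The second entry must then be at most $\kappa(x)$. By (12),
$$p_j^-\le G(\varepsilon-B_j\ell)=n^{-u^\beta+o(1)}\le n^{\kappa(x)+o(1)}\,2^jG(\varepsilon).$$
Thus the second term of (9) is at most
$$G(\varepsilon)\bigl(10J^2+n^{\kappa(x)+o(1)}M(\varepsilon)\bigr),$$
as required.

Consider the third term. If $|z|\le\eta\varepsilon$ and $|\rho_j(z+W)-z|>\varepsilon$, then $|\rho_j(z+W)|>(1-\eta)\varepsilon$. Hence
$$|W|>\ell\bigl(v_j((1-\eta)w)-\eta w\bigr).$$
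By uniform continuity, we can fix $\eta$ so small that
$$\bigl(v_j((1-\eta)w)-\eta w\bigr)_+^\beta\ge w^\beta+d_j-(a-a_1)/2$$
for all $w\in[0,x]$ and $d_j\in[0,1]$. Since $j/J-d_j\le a_1+\nu$, it follows that
$$2^jp_j^+\le n^{\nu+(a+a_1)/2+o(1)}G(\varepsilon).$$
The sum of at most $J$ such terms is $o(n^\nu G(\varepsilon)M(\varepsilon))$. In view of (3), we have proved that $Q_J(\hat\mu;\gamma,C,x\ell)=O(n^\nu)$.

*Lower bound.* We begin with an alternative that is valid for every noise from Section 1. Let $S,\varepsilon,D>0$ and $U,V\ge0$, with $U+V=S+\varepsilon$. Suppose that $\tau_j\ge U+V+D$ in the class with parameters $\gamma,C$. Then, for every estimate and every $\gamma'>0$, at least one of the following inequalities holds:
$$\begin{aligned}L(\hat\mu;\gamma',C,S)&\ge2^j\,\mathsf P(V+D/2<W<V+D),\\ L(\hat\mu;\gamma,C,\varepsilon)&\ge\tfrac12\,\mathsf P(U<W<U+D).\end{aligned} \tag{15}$$

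To see this, let $\varphi_k(y)$ be the probability that $\hat\mu_{j,k}>S$ when $Y_{j,k}=y$ and all other observations are pure noise. Suppose first that $\int_V^{V+D}\varphi_k\ge D/2$ for every $k$. Since $h$ is nonincreasing,
$$\int_V^{V+D}\varphi_kh\ge\int_{V+D/2}^{V+D}h .$$
The zero signal then gives the first inequality.

Otherwise, choose $k$ with $\int_V^{V+D}(1-\varphi_k)>D/2$. Let $\mu_{j,k}$ be uniform on $(U+V,U+V+D)$, and let all other coefficients vanish. The event $\hat\mu_{j,k}\le S$ is now an error at level ε. Its average probability is at least
$$\frac1D\int_V^{V+D}(1-\varphi_k(y))\,\mathsf P(U+V-y<W<U+V-y+D)\,dy .$$
The interval under the probability sign has length $D$, and its center has modulus at most $U+D/2$. By unimodality, its probability is at least $\mathsf P(U<W<U+D)$. This proves (15).

Now let $\nu<\kappa(x)$. By continuity, there is an admissible point in (13) with $a_1<c<a_0$ and $s,w>0$ at which both entries exceed $\nu$. Define $\gamma$ by $a(\gamma)=c$, and take $\gamma'\in(\gamma_0,\gamma_1)$. Apply (15) with
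$$(S,\varepsilon,U,V,D)=(s,w,u,v,\delta)\,\ell,\qquad\delta>0,$$
and with the largest $j$ for which $\tau_j\ge U+V+D$. Then $2^j=n^{c+o(1)}$. By (12), the two probabilities in (15) equal $n^{-(v+\delta/2)^\beta+o(1)}$ and $n^{-u^\beta+o(1)}$.

Dividing by the minimax losses (3), we obtain one of the bounds
$$Q_J(\hat\mu;\gamma',C,x\ell)\ge n^{c-a(\gamma')+s^\beta-(v+\delta/2)^\beta+o(1)},\qquad Q_J(\hat\mu;\gamma,C,x\ell)\ge n^{w^\beta-u^\beta-c+o(1)} .$$
Both exponents exceed $\nu$ if $\delta$ is small and $\gamma'$ is close to $\gamma_1$. We have established the main result.

**Theorem 3.** *Let $-\ln H(y)\sim\theta y^\beta$ with $\theta,\beta>0$, let $0\le\gamma_0<\gamma_1<\infty$, and let $x>0$.*

(i) *If $\nu\ge0$ and $\nu>\kappa(x)$, then the estimate* (5), (14) *satisfies*
$$Q_J(\hat\mu;\gamma,C,x\ell)=O(n^\nu)$$
*for every $\gamma\in(\gamma_0,\gamma_1)$ and $C>0$. In particular, a bounded price is attainable when $\kappa(x)<0$.*

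(ii) *If $\nu<\kappa(x)$, then there are $\gamma,\gamma'\in(\gamma_0,\gamma_1)$ such that, for each $C>0$ and all large $J$, every estimate satisfies*
$$\max\{Q_J(\hat\mu;\gamma,C,x\ell),\,Q_J(\hat\mu;\gamma',C,x\ell)\}\ge n^\nu .$$

Thus the exponent of the price is exactly $\max\{\kappa(x),0\}$. The theorem does not decide whether the price can be bounded in the boundary case $\kappa(x)=0$.

## 5. EXAMPLES

We apply the results to the family $H(y)\asymp y^\alpha e^{-\theta y^\beta}$ considered in [1], under the assumptions of Section 1.

*The case $\theta>0$.* The two entries in (13) sum to $s^\beta+w^\beta-u^\beta-v^\beta-a_1$. We claim that
$$\max(s^\beta+w^\beta-u^\beta-v^\beta)=\Delta x^\beta,\qquad\Delta=\begin{cases}1-2^{1-\beta},&\beta\ge1,\\2-2^\beta,&\beta\le1.\end{cases}$$

For $\beta\ge1$, we have $u^\beta+v^\beta\ge2^{1-\beta}(s+w)^\beta$. The expression $s^\beta+w^\beta-2^{1-\beta}(s+w)^\beta$ is nonincreasing in the smaller of $s$ and $w$. The maximum is thus attained at $(s,w,u,v)=(0,x,x/2,x/2)$.

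For $\beta\le1$, we have $u^\beta+v^\beta\ge(s+w)^\beta$. The expression $s^\beta+w^\beta-(s+w)^\beta$ is nondecreasing in both variables. The maximum is thus attained at $(x,x,0,2x)$.

The quantity $\Delta x^\beta\ln n$ is the leading term of the largest value of
$$\ln\frac{H(U)H(V)}{H(S)H(\varepsilon)}\qquad\text{over }U,V\ge0,\quad U+V=S+\varepsilon,\quad0\le S,\varepsilon\le x\ell .$$
It therefore measures the departure of the tail from a memoryless one. We conclude that
$$\kappa(x)\le\tfrac12(\Delta x^\beta-a_1). \tag{16}$$
For $\beta\ne1$, the two entries in (13) coincide at the points above when
$$c=c(x)=\begin{cases}(a_1+x^\beta)/2,&\beta>1,\\(a_1+(2x)^\beta)/2,&\beta<1.\end{cases}$$
Hence (16) is an equality whenever $c(x)\in[a_1,a_0]$.

Let $x_*=(a_1/\Delta)^{1/\beta}$, and note that $c(x_*)>a_1$. Suppose that the smoothness interval is wide enough for $c(x_*)<a_0$. Since $\kappa$ is nondecreasing, it is then negative for $x<x_*$ and positive for $x>x_*$. The critical level is therefore
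$$\varepsilon_*=\left(\frac{\ln n}{\theta\,\Delta\,(2\gamma_1+1)}\right)^{1/\beta}.$$
The price can be kept bounded up to any fixed fraction of $\varepsilon_*$. It grows polynomially on any range that exceeds $\varepsilon_*$ by a fixed factor.

For Gaussian noise, $\beta=2$, $\theta=1/(2\sigma^2)$, and $\Delta=1/2$. The width condition reads $\gamma_1>\frac32\gamma_0+\frac14$, and
$$\varepsilon_*=2\sigma\sqrt{\frac{\ln n}{2\gamma_1+1}},\qquad\kappa(x)=\frac{x^2}4-\frac{a_1}2\quad\text{for }a_1\le x^2\le2a_0-a_1 .$$

If $\beta\ne1$, then $\kappa(x)>0$ for large $x$, however narrow the smoothness interval is. To check this, take $c=a_0$ in (13). For $\beta>1$, choose $s=0$, $w=x$, and $v^\beta=(a_0-a_1)/2$. For $\beta<1$, choose $u=0$, $s=x$, and $w^\beta=2a_0$. In both cases, the two entries are positive for large $x$.

Hard and soft thresholding with a single threshold $T$ pay a polynomial price for every $x>0$, even when $\gamma$ and $C$ are known. Indeed, put $z=((1-a)/2)^{1/\beta}$.

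- If $T\le z\ell$, the zero signal produces at least $(n-1)G(T+1)$ errors on average at level $1$. The price is then at least $n^{(1-a)/2+o(1)}$.
- If $T>z\ell$, take $\varepsilon=\min\{x,z/4\}\ell$ and set all coefficients with $\tau_j>2\varepsilon$ equal to $2\varepsilon$. Each is estimated by zero with probability tending to one. The price is then at least of order $1/H(\varepsilon)$, which is a power of $n$.

*The case $\theta=0$.* Here $H(y)\asymp y^{-p}$ with $p=-\alpha>0$. Put
$$\xi_*=\frac1{p(2\gamma_1+1)+2},$$
so that $a_1(1-2\xi_*)=p\xi_*$. For $\gamma<\gamma_1$ and $\varepsilon\le n^{\xi_*}$, relations (2) and (3) bound $L^*$ below by a positive power of $n$. Theorem 1 therefore gives a bounded price up to $n^{\xi_*}$.

Let $\xi_*<\xi<1/2$. Choose $\gamma<\gamma'$ in $(\gamma_0,\gamma_1)$ with $a(\gamma)(1-2\xi)<p\xi$. For a sufficiently large constant $K$ and large $y$, monotonicity of $h$ gives
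$$h(y)\ge\frac{H(y)-H(Ky)}{Ky}\ge\mathrm{const}\cdot y^{-p-1}.$$
Apply (15) with $S=\varepsilon=D=n^\xi$, $U=0$, $V=2n^\xi$, and the largest $j$ with $\tau_j\ge3n^\xi$. On the range $\varepsilon\le n^\xi$, the price in one of the two classes is at least a constant times
$$\min\bigl\{n^{(a(\gamma)-a(\gamma'))(1-2\xi)},\ n^{p\xi-a(\gamma)(1-2\xi)}\bigr\}.$$
Both exponents are positive. Hence $\xi_*$ is the exact critical exponent for power tails.

Together with Theorem 2, these examples answer the question posed at the outset.

**Corollary.** *Let the noise satisfy the assumptions of Section 1 and have tail $H(y)\asymp y^\alpha e^{-\theta y^\beta}$, where $\beta>0$ and either $\theta>0$, or $\theta=0$ and $\alpha<0$. Let $0\le\gamma_0<\gamma_1<\infty$. There is a sequence of estimates with*
$$Q_J(\hat\mu;\gamma,C,n^\xi)=O(1)\qquad\text{for all }\gamma\in(\gamma_0,\gamma_1),\ C>0,\ \xi<1/2$$
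*if and only if $\theta>0$ and $\beta=1$.*
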